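# The exact rate of transfer learning of individualized treatment rules by moment balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Yang (2021) transfer a linear treatment rule from an experiment to a target population with entropy weights that balance covariate moments, and they prove risk consistency. We determine how far consistency can be strengthened to a rate. We assume Gaussian target covariates in a fixed dimension $p\ge2$, logistic selection into the experiment, two samples of order $n$, and exact optimization of the weighted objective. Under exact balance and the best choice of degree, the worst-case regret over smooth bounded contrasts is
$$\exp\{-(\kappa+o(1))\sqrt{2\log n}\},$$
where $\kappa$ is $\pi$ divided by the standard deviation of the selection index. This is slower than every power of $n$. A common tolerance on the standardized moments can change at most the constant in the exponent. We prove this for prespecified grids of at most $(\log n)^2$ tunings, of degree at most $n$, that remain feasible when the tolerance is halved. In contrast, applying the tolerance to orthonormalized moments gives a polynomial rate.

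## 1 Introduction

A linear individualized treatment rule (ITR) is easy to read, but the best linear rule depends on the population in which it is used. A rule learned from a randomized experiment may therefore need correction before it is applied elsewhere. Wu and Yang (2021) make this correction by weighting the experiment to resemble a sample of real-world data (RWD). Their nonparametric weights solve the entropy program of Hainmueller (2012) and Wang and Zubizarreta (2020), with constraints on first-, second- and higher-order moments. These weights need neither a selection model nor the population size, and they are the ones used in the application of Wu and Yang. The resulting rule is shown to be risk consistent, without a rate.

Related work suggests a polynomial rate. With known weights, empirical welfare maximization has regret of order $n^{-1/2}$ (Kitagawa and Tetenov, 2018). Uehara et al. (2020) treat covariate shift with estimated nuisance functions, and Chu et al. (2023) study calibration-weighted rules based on summary statistics. For the weights themselves, Zhao and Percival (2017) consider a fixed set of moments, while Chan et al. (2016) and Wang and Zubizarreta (2020) allow a growing set of bounded basis functions. None of this gives a rate for a growing number of moments of Gaussian covariates. Yet Gaussian covariates with logistic selection are the design that Wu and Yang simulate.

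In this article, we find the rate in that design. Exact balance is possible up to degree about $\log n$. Log-weights of that degree resolve frequencies only up to $\sqrt{2\log n}$, and the complex poles of the logistic function turn this limit into the regret stated in the abstract. The lower bound holds for all feasible degrees at once, so neither cross-validation nor an oracle choice of degree avoids it. The main difficulty is at the last feasible degrees, where the weights could degenerate. We then show that standardized tolerances leave the order $\sqrt{\log n}$ of the exponent unchanged, whereas tolerances in an orthonormal basis give a polynomial rate.

Three earlier results are close in spirit. For matching the population moments of a Gaussian law, the bounds of Hayakawa et al. (2022, Theorems 3 and 6) give nonnegative weights up to degree about $\log n/\log 8$. Glasserman and Yu (2004) find a logarithmic limit on the number of Hermite regressors in option pricing. Wang and Zubizarreta (2020) support approximate balance by an oracle inequality and by simulations. We know of no earlier sharp regret rate for entropy-balanced rules. Our proofs use classical weighted polynomial inequalities (Saff and Totik, 1997), and the link between analyticity in a strip and root-exponential approximation goes back to Hille (1940).

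Section 2 gives the setup and Section 3 the results. Section 4 specializes them to the simulation design, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Basic Setup

### 2.1 Notation

Let $P$ be the target covariate law on $\mathbb R^p$, and write $Pf=\int f\,dP$. Let $P_1$ be the experimental covariate law, with $dP_1/dP$ proportional to the sampling score $\pi_S$. We observe two independent i.i.d. samples: experimental data $(X_i,A_i,Y_i)_{i\le n}$ with $X_i\sim P_1$, and RWD $(Z_j)_{j\le m}$ with $Z_j\sim P$.

**Assumption 1.** a: $P=N(\mu,\Sigma)$ with $\Sigma$ nonsingular and $p\ge2$ fixed. b: $\pi_S(x)=c_0+(c_1-c_0)\operatorname{expit}(\alpha_0+\alpha^\top x)$, with fixed $\alpha_0$, $\alpha\ne0$ and $0\le c_0<c_1\le1$. c: $m/n$ is bounded away from $0$ and $\infty$.

Ordinary logistic selection has $(c_0,c_1)=(0,1)$. If $0<c_0<c_1<1$, the positivity condition of Wu and Yang holds.

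**Assumption 2.** $Y_i=q_0(X_i)+A_i\tau(X_i)+\epsilon_i$, where $q_0$ is a fixed affine function and $|\tau|\le1$. The treatment $A_i$ is Bernoulli$(1/2)$, the error $\epsilon_i$ is centered Gaussian with fixed variance, and $X_i,A_i,\epsilon_i$ are independent.

Let $\mathcal D$ be the class of linear rules $d(x)=\mathbf 1(\eta_0+\eta_1^\top x>0)$. The regret
$$\operatorname{Reg}(d)=\sup_{d'\in\mathcal D}P(\tau d')-P(\tau d)$$
equals the excess weighted classification risk within $\mathcal D$. For an integer $s\ge0$, let $\mathcal T_s$ consist of the contrasts whose partial derivatives of orders $0,\dots,s$ are bounded by one. Throughout,
$$L=\log n,\qquad R=\sqrt{2\log n},\qquad \kappa=\pi/\sqrt{\alpha^\top\Sigma\alpha}.$$
We write $\Pi_k$ for the polynomials of total degree at most $k$, $P_mg=m^{-1}\sum_jg(Z_j)$, and $\langle u,g\rangle=\sum_iu_ig(X_i)$.

### 2.2 The existing transfer learning method

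The transfer weights $\hat w$ minimize $\sum_iu_i\log u_i$ over probability vectors $u$ subject to
$$|\langle u,g_\nu\rangle-P_mg_\nu|\le\sigma_\nu\quad\text{for all }\nu. \tag{1}$$
In *program $(k,\delta)$*, the $g_\nu$ are the monomials of degrees $1,\dots,k$, and $\sigma_\nu=\delta s_\nu$. Here $s_\nu$ is the standard deviation of $g_\nu$ in the pooled sample of $n+m$ points. The case $\delta=0$ is entropy balancing, which does not depend on the basis of $\Pi_k$.

Let $\hat Q(\cdot,a)$ be the $\hat w$-weighted affine least squares fit in arm $a$, and let $\bar A$ be the treated proportion. The augmented inverse probability weighted contrast is
$$\hat\tau_i=\frac{A_i\{Y_i-\hat Q(X_i,1)\}}{\bar A}+\hat Q(X_i,1)-\frac{(1-A_i)\{Y_i-\hat Q(X_i,0)\}}{1-\bar A}-\hat Q(X_i,0).$$
The learned rule $\hat d$ is any maximizer of $\sum_i\hat w_i\hat\tau_id(X_i)$ over $\mathcal D$. Equivalently, it minimizes the weighted 0–1 objective of Wu and Yang. We write $\hat d_{k,\delta}$ when the weights come from program $(k,\delta)$.

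## 3 Asymptotic Properties

Assumptions 1 and 2 hold throughout this section. We fix $s\ge0$ and $0<\varepsilon<1/4$.

### 3.1 Exact balance

We first locate the degrees that can be balanced.

**Proposition 1.** There is a constant $C$ such that, with probability tending to one:

(a) program $(k,0)$ is feasible for all $k\le(1-\varepsilon)L$;

(b) program $(k,0)$ is infeasible for all $k\ge L+5R^{3/2}$;

(c) program $(k,\delta)$ is infeasible for all $k\ge3L$ and $\delta\le n^{-1/2}\exp(-CR^{3/2})$.

The main result gives matching regret bounds.

**Theorem 1.** (a) For $k=\lfloor(1-\varepsilon)\log n\rfloor$, uniformly over $|\tau|\le1$,
$$\operatorname{Reg}(\hat d_{k,0})=O_p\big[\exp\{-(1-2\varepsilon)\kappa\sqrt{2\log n}\}\big].$$

(b) There are nonrandom contrasts $\tau_n\in\mathcal T_s$ such that, with probability tending to one,
$$\operatorname{Reg}(\hat d_{k,0})\ge\exp\{-(1+\varepsilon)\kappa\sqrt{2\log n}\}\quad\text{for every feasible }k.$$

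The exponent is the same for every finite order of smoothness $s$, and it is the same with or without positivity.

### 3.2 Approximate balance

A positive tolerance allows more moments to be included. The next theorem limits what is gained.

**Theorem 2.** Let $\mathcal G_n$ be a nonrandom set of at most $(\log n)^2$ pairs $(k,\delta)$ with $k\le n$ and $\delta\ge0$. There are a constant $C$, not depending on $\mathcal G_n$, and nonrandom contrasts $\tau_n\in\mathcal T_s$ such that, with probability tending to one,
$$\operatorname{Reg}(\hat d_{k,\delta})\ge\exp(-C\sqrt{\log n})$$
for every $(k,\delta)\in\mathcal G_n$ for which program $(k,\delta/2)$ is feasible.

Changing the basis in which the tolerance is measured removes the barrier.

**Theorem 3.** Let $1$ and the $g_\nu$ be the basis of $\Pi_{\lfloor L^2\rfloor}$ obtained by orthonormalizing the monomials in the pooled empirical distribution. Take $\sigma_\nu=n^{-1/2+\varepsilon}$. Then (1) is feasible with probability tending to one, and $\operatorname{Reg}(\hat d)=O_p(n^{-1/4+\varepsilon})$ uniformly over $|\tau|\le1$.

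Both changes matter. Orthonormalization without a tolerance falls under Theorem 1, and a standardized tolerance without orthonormalization falls under Theorem 2.

## 4 The Simulation Design Revisited

Wu and Yang simulate $p=2$, $\Sigma=I$ and $\alpha=(1,-2)^\top$, so $\kappa=\pi/\sqrt5$. The best worst-case regret of exact moment balancing in this design is therefore
$$\exp\{-(\pi\sqrt{2/5}+o(1))\sqrt{\log n}\},\qquad \pi\sqrt{2/5}\approx1.99.$$
With the true weights, the same learner has regret $O_p(\sqrt{\log n/n})$, by (S6) below.

This comparison is asymptotic and does not conflict with their results at $n\approx1386$. If the $o(1)$ term is ignored, the displayed rate first exceeds $n^{-1/2}$ at several million subjects. Stronger selection lowers $\kappa$ and moves the crossing earlier.

## 5 Discussion

In the Gaussian–logistic model, consistency of the moment-balanced rule cannot be upgraded to any uniform polynomial rate under the tunings of Theorems 1 and 2. The limit comes from the constraints, since the same data and the same polynomials give a polynomial rate in Theorem 3.

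The hard contrasts depend on $n$, as is usual for worst-case bounds. We analyze the exact 0–1 optimizer, and not the iterates of the ramp-loss algorithm used to approximate it. The best constant in Theorem 2 remains open, and we do not claim that the exponent $1/4$ in Theorem 3 is optimal.

## Supplementary Material

### S1 Preliminaries

Constants $c,C>0$ may depend on the model, $s$ and $\varepsilon$, and may change from line to line. We take $n$ large, and "w.h.p." means with probability tending to one.

Change coordinates affinely so that $P=N(0,I)$, with density $\phi$, and so that $\pi_S$ depends only on $t=x_1$. This preserves $\Pi_k$ and $\mathcal D$ and changes derivative bounds by a constant factor. The monomials $g_\nu$ remain those of the original coordinates. Let $B_r=\{|x|\le r\}$.

Put $w=dP/dP_1$, $\ell=\log w$ and $v_i=w(X_i)/\sum_lw(X_l)$. Then $c\le w(t)\le Ce^{\pi|t|/\kappa}$, and
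$$\ell'(t)=\frac\pi\kappa\Big\{\operatorname{expit}\Big(\alpha_0+\frac{\pi t}\kappa\Big)-\operatorname{expit}\Big(\alpha_0+\frac{\pi t}\kappa+\log\frac{c_1}{c_0}\Big)\Big\}. \tag{S1}$$
The second term is read as $1$ when $c_0=0$. Thus $\ell$ is analytic in $|\operatorname{Im}z|<\kappa$. Bernstein's approximation theorem, applied on an ellipse with foci $\pm2R$ and half-height $\kappa/2$, gives a polynomial $\ell^\circ$ of degree at most $L^2$ with
$$\sup_{|t|\le2R}|\ell-\ell^\circ|\le CR^2e^{-cL^2/R}\le1/n. \tag{S2}$$

We use two other standard facts.

* **Markov's inequality** (Wilhelmsen, 1974). On a convex body containing a ball of radius $h$, each $G\in\Pi_k$ satisfies $\sup|\nabla G|\le(2k^2/h)\sup|G|$.
* **Hermite expansion.** For the orthonormal Hermite polynomials $H_j$ and complex $\zeta$, we have $e^{\zeta t}=e^{\zeta^2/2}\sum_j\zeta^jH_j(t)/\sqrt{j!}$. After normalization in $L^2(P)$, the squared moduli of the coefficients are the Poisson probabilities with mean $|\zeta|^2$. Also $|H_j(t)|\le Ce^{t^2/4}$ for real $t$ (Cramér's inequality), and $\|tH_j\|_2^2=2j+1$.

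For a polynomial $G$, write $\tilde G(x)=G(x)e^{-|x|^2/2}$ and $\|G\|_r=\sup_{B_r}|\tilde G|$. With the branch $\sqrt{z^2-r^2}\sim z$ at infinity, define
$$\Phi(z)=\tfrac12\operatorname{Re}\big(z^2-z\sqrt{z^2-r^2}\big)+k\log\big|\big(z+\sqrt{z^2-r^2}\big)/r\big|.$$

**Lemma S1.** Let $k\le3L$ and $1\le r\le R$.

(a) If $G\in\Pi_k$, then $|\nabla\tilde G|\le L^3\|G\|_r$ on $B_r$.

(b) Let $G$ be univariate of degree at most $k$, with $|G(t)|\le Me^{t^2/2}$ on $[-r,r]$. Then $\log|G|-\Phi$ is subharmonic off $[-r,r]$ and is at most $\log M$. Moreover, at $t=r\cosh u$ with $u\ge0$,
$$\Phi(t)-t^2/2=ku-\tfrac12r^2\sinh u\cosh u. \tag{S3}$$

*Proof.* Each $x\in B_r$ lies in a ball of radius $1/R$ inside $B_r$. The Gaussian factor varies by a bounded ratio on this ball, so Markov's inequality gives $|\nabla\tilde G(x)|\le CL^2R\|G\|_r$. This proves (a).

The function $\Phi$ is harmonic off $[-r,r]$, equals $t^2/2$ on it, and is $k\log|z|+O(1)$ at infinity. The maximum principle gives the bound in (b), and substitution gives (S3). ∎

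Set $\rho=R-\pi/\kappa-3$, so that $n\phi/w\ge ce^{3R}$ on $B_\rho$. Call the pair of covariate samples *regular* if the following hold.

* **(R1)** All points lie in $B_{R+1}$.
* **(R2)** Each ball inside $B_\rho$, with center $x$ and radius $h\in[e^{-R/p},1/R]$, contains at least $cnh^p\phi(x)/w(x)$ experimental points and at least $cmh^p\phi(x)$ RWD points.
* **(R3)** $\sum_je^{|Z_j|^2/2}\le me^{R/(2p)}$.

The samples are regular with probability $1-O(e^{-cR})$. For (R1), use the Gaussian tail and $P_1\le CP$. For (R2), apply Chernoff's bound to the $e^{O(R)}$ grid cubes of side $ce^{-R/p}$ in $B_\rho$, each of which has expected count at least $ce^{2R}$. For (R3), the sum restricted to $B_{R+1}$ has mean $O(mR^p)$.

**Lemma S2.** Consider at most $(n+1)^p$ functions $g$ that are determined by the unlabeled pooled sample and have pooled mean $0$ and variance $1$. W.h.p., all of them satisfy $|\langle v,g\rangle-P_mg|\le e^{CR}/\sqrt n$.

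*Proof.* First draw $n+m$ independent labeled points, each experimental with probability $n/(n+m)$. Given the locations $x_l$, the labels $S_l$ are independent with means $n/\{n+mw(x_l)\}$. Hence
$$\sum_l\{S_lw(x_l)/n-(1-S_l)/m\}g(x_l)$$
has conditional mean zero. Under (R1), the squared ranges of its terms sum to at most $e^{CR}/n$. By Hoeffding's inequality, its absolute value exceeds $L(e^{CR}/n)^{1/2}$ with probability at most $2e^{-2L^2}$.

Take a union bound, and condition on $\sum_lS_l=n$, which has probability at least $c/\sqrt n$. This recovers our sampling scheme. Finally, $n^{-1}\sum_iw(X_i)=1+O_p(n^{-1/2})$ and $|P_mg|\le C$, so normalizing the weights preserves the bound. ∎

### S2 Proof of Proposition 1

**Part (a).** It suffices to take $k=\lfloor(1-\varepsilon)L\rfloor$. Put $r_0=\sqrt{1-\varepsilon}\,R$ and $r_1=\sqrt{1-\varepsilon/2}\,R$.

Suppose $f\in\Pi_k$ and $P|f|=1$. Lemma S1(a) implies $\|f\|_{r_0}\le L^C$. Apply Lemma S1(b) on lines through the origin. Since $k\le r_0^2/2$, it gives $|\tilde f|\le L^C$ everywhere, and $|\tilde f(x)|\le L^Ce^{-c|x|^2}$ outside $B_{r_1}$. The envelope $F$ of all such $f$ therefore satisfies
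$$P(F\mathbf 1_{B_{r_1}^c})\le n^{-c},\qquad (1+w)F\le n^{1-\varepsilon/2+o(1)}\ \text{ on }B_{r_1}.$$

Consider the sample means of $wf$ and $w|f|$ in the experiment, and of $f$ in the RWD. Their parts outside $B_{r_1}$ are uniformly $O_p(n^{-c})$. Inside $B_{r_1}$, Bernstein's inequality bounds the probability of a deviation $n^{-\varepsilon/8}$ by $\exp(-n^{\varepsilon/4-o(1)})$. An $n^{-2}$-net of the $L^1(P)$ unit sphere of $\Pi_k$ has at most $\exp(L^C)$ elements. Thus w.h.p., for all $f\in\Pi_k$,
$$\Big|P_mf-\frac1n\sum_iw(X_i)f(X_i)\Big|\le\frac{n^{-c}}n\sum_iw(X_i)|f(X_i)|.$$
By the Hahn–Banach theorem, there are numbers $|e_i|\le n^{-c}$ such that
$$v_i^*=w(X_i)(1+e_i)/n\quad\text{satisfies}\quad\langle v^*,f\rangle=P_mf\ \text{ for all }f\in\Pi_k. \tag{S4}$$
These weights are positive and feasible.

**Parts (b) and (c).** In this part only, let $t$ be a linear form with standard normal law under $P$, chosen so that the first original covariate is a multiple of $t+b$ with $b\ge0$. Let $z$ be the largest value of $t$ in the RWD, and put $\Delta=R^{-3/2}$.

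W.h.p., $1\le me^{-z^2/2}\le R^{5/4}$. Given such a $z$, the expected number of other pooled points with $|t-z|\le\Delta$ is $O(R^{-1/4})$. So w.h.p. there are none.

We use two choices of a polynomial $h_1$ with $h_1(z)=1$ and $Ph_1^2\le Ce^{-z^2/2}$.

For (b), truncate the Hermite expansion of the unit-norm function $e^{zt/2-z^2/4}$ at degree $\lceil L/2+R^{3/2}\rceil$. The Poisson mean is $z^2/4=L/2+O(\log R)$, so the omitted coefficients have absolute sum at most $e^{-cR}$. By Cramér's inequality, the truncation has value $(1+o(1))e^{z^2/4}$ at $z$. Divide by this value to obtain $h_1$.

For (c), take $h_1=y^{\lfloor L\rfloor}$, where $y=(t+b)/(z+b)$. Then $h_1^2\le e^{\beta(|t|-z)}$ with $\beta=2\lfloor L\rfloor/(z+b)=z+O(1)$. This gives the required bound on $Ph_1^2$.

In either case, conditioning on $z$ shows that the pooled sum of $h_1^2$ is at most $R^2$ w.h.p.

Let $h_2$ be the Chebyshev polynomial of degree $\lceil R^{3/2}\rceil$ for $[-2R,z-\Delta]$, scaled so that $h_2(z)=1$. On that interval, $|h_2|\le2e^{-cR^{1/4}}$. Define
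$$G=\{(t-z)^2-\Delta^2\}h_1^2h_2^2.$$
W.h.p., $G$ is nonnegative at every experimental point, and
$$mP_mG\le-\Delta^2+CR^4e^{-cR^{1/4}}\le-\Delta^2/2. \tag{S5}$$
With the first choice of $h_1$, the degree of $G$ is at most $L+5R^{3/2}$. This proves (b).

With the second choice, $G=\sum_jb_jy^j$, where $2\lfloor L\rfloor\le j\le3L$ and $\sum_j|b_j|\le e^{CR^{3/2}}$. Under (R1), every pooled point has $|y|\le1+C/R$, and hence $y^{2j}\le e^{CR}h_1^2$. Each $y^j$ is therefore a multiple of a monomial and has pooled standard deviation at most $e^{CR}/\sqrt n$. Any weights $u$ feasible for $(k,\delta)$ with $k\ge3L$ satisfy
$$0\le\langle u,G\rangle\le P_mG+\delta e^{CR^{3/2}}/\sqrt n.$$
Together with (S5), this proves (c). ∎

### S3 Proofs of the upper bounds

We first show that, if $\|\hat w-v\|_1=o_p(1/L)$, then uniformly over $|\tau|\le1$,
$$\operatorname{Reg}(\hat d)=O_p\{R(\|\hat w-v\|_1+n^{-1/2})\}. \tag{S6}$$
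The largest covariate and outcome are $O_p(R)$. So the weighted Gram matrices converge to nonsingular limits, the fitted coefficients are $O_p(1)$, and $\max_i|\hat\tau_i|=O_p(R)$. Replacing $\hat w_i$ by $w(X_i)/n$ and $\bar A$ by $1/2$ then changes the objective by at most the order in (S6).

After this replacement, the contrast is
$$2(2A_i-1)Y_i+(1-2A_i)\{\hat Q(X_i,1)+\hat Q(X_i,0)\}.$$
The first term has conditional mean $\tau(X_i)$. The second is a linear combination, with $O_p(1)$ coefficients, of the conditionally centered variables $(1-2A_i)(1,X_i)$. The maximal inequality for VC classes with square-integrable envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1) shows that the modified objective is $P(\tau d)+O_p(n^{-1/2})$, uniformly in $d$. This proves (S6).

**Proof of Theorem 1(a).** Put $\omega=(1-\varepsilon)\sqrt{2k}$. By (S1) and the Fourier transform of the logistic density,
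$$\ell''(t)=\int_0^\infty a(\xi)\cos(\xi t+\theta_\xi)\,d\xi,\qquad0\le a(\xi)\le C(1+\xi)e^{-\kappa\xi}.$$
Fix a small $\xi_0>0$ and define
$$\ell_\omega(t)=b_0+b_1t+t^2\int_0^{\xi_0}\!\!\int_0^1a(\xi)(1-u)\cos(u\xi t+\theta_\xi)\,du\,d\xi+\int_{\xi_0}^\omega\frac{a(\xi)}{\xi^2}\cos(\xi t+\theta_\xi+\pi)\,d\xi.$$
Choose $b_0,b_1$ so that $\ell_\infty=\ell$. Then $\sup|\ell-\ell_\omega|\le Ce^{-\kappa\omega}$.

Replace each $\cos(\xi't+\theta)$ in $\ell_\omega$ by $1-2h(t)^2$, where $h$ is the Hermite truncation of $\sin\{(\xi't+\theta)/2\}$ at degree $\lfloor k/2\rfloor-1$. Call the result $f\in\Pi_k$.

The relevant Poisson means are at most $\omega^2/4=(1-\varepsilon)^2k/2$. So each truncation error, multiplied by $1+|t|$, has $L^2(P)$ norm at most $n^{-c}$. Also $1-2h^2\le1$ and $\ell_\omega\ge-C$. For small enough $\xi_0$, the Cauchy–Schwarz inequality and these one-sided bounds show that $u_1=f-\ell_\omega$ satisfies
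$$P|u_1|\le n^{-c},\qquad u_1(t)\le C+t^2/8. \tag{S7}$$

Since the weights $v^*$ in (S4) are positive and feasible, $\hat w$ is positive and $\log\hat w_i$ is the value at $X_i$ of a polynomial in $\Pi_k$. Let $q$ be the probability vector with $q_i\propto e^{f(X_i)}$, and put $\chi_i=f(X_i)-\log(nv_i^*)$. The Pythagorean identity for relative entropy (Csiszár, 1975) gives
$$\mathrm{KL}(v^*\|\hat w)=\mathrm{KL}(v^*\|q)-\mathrm{KL}(\hat w\|q)\le\sum_iv_i^*(e^{\chi_i}-1-\chi_i).$$
We have $\chi_i=u_1(X_i)+O(e^{-\kappa\omega})$. Hence $e^{\chi_i}-1-\chi_i$ is at most the value at $X_i$ of
$$C\{e^{-2\kappa\omega}+|u_1|+\min(1,|u_1|)e^{t^2/8}\}.$$
By (S7) and Cauchy–Schwarz, the $P$-mean of this function is $O(e^{-2\kappa\omega})$. As $v_i^*\le2w(X_i)/n$, we obtain $\mathrm{KL}(v^*\|\hat w)=O_p(e^{-2\kappa\omega})$.

Pinsker's inequality gives $\|\hat w-v\|_1=O_p(e^{-\kappa\omega})$. Since $\omega\ge(1-3\varepsilon/2)R-o(1)$, the result follows from (S6). ∎

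**Proof of Theorem 3.** By Lemma S2, $v$ is feasible w.h.p. Optimality of $\hat w$ then gives
$$\mathrm{KL}(\hat w\|v)\le\sum_i(v_i-\hat w_i)\log v_i=\langle v-\hat w,\ell\rangle.$$
Under (R1), the polynomial $\ell^\circ$ in (S2) has pooled $L^2$ norm $O(R)$. Its coefficients in the orthonormal basis therefore have absolute sum at most $L^C$. So the right side is at most $2L^Cn^{-1/2+\varepsilon}+2/n$. Apply Pinsker's inequality and (S6). ∎

### S4 Growth of the fitted log-weights

The lower bounds require control of the log-weights up to the boundary of feasibility. We begin with a deterministic estimate. Put $E_k=R+(k-L)_+/\sqrt R$.

**Lemma S3.** Suppose the samples are regular, and let $G\in\Pi_k$ with $k\le3L$.

(a) If $1\le r\le\rho$ and $G(X_i)\ge0$ for all $X_i\in B_r$, then $\sum_{X_i\in B_r}G(X_i)\ge ne^{-CR}\|G\|_r$.

(b) If $G(X_i)\ge0$ for all $i$, $\sum_jG(Z_j)\le M$ and $\sup_{B_\rho}|G|\le M$, then $\|G\|_{R+1}\le(M/m)e^{CE_k}$.

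*Proof.* By (R2) and Lemma S1(a), $\tilde G\ge-2L^3e^{-R/p}\|G\|_r$ on $B_r$. Hence $\tilde G$ attains the value $+\|G\|_r$, and it is at least half this value on a ball of radius $1/(4L^3)$ inside $B_r$. Counting the experimental points in that ball proves (a).

For (b), scale so that $M=m$. Take $r=\rho$, count the RWD points in the same ball, and bound the negative terms by (R3). This gives
$$\sum_{Z_j\in B_\rho}G(Z_j)\ge cmL^{-3p}\|G\|_\rho. \tag{S8}$$
On the shell $\rho-1\le|x|\le\rho$, we have $|\tilde G|\le me^{-(\rho-1)^2/2}\le M_1$, where $M_1=e^{CR}$. Let $M_2=\max(M_1,\|G\|_\rho)$.

Restrict $G$ to a line through the origin and apply Lemma S1(b) with $r=\rho$. In the domain $\mathbb C\setminus(-\infty,\rho]$, the harmonic measure of $[\rho-1,\rho]$ seen from $\rho+h$ is $(2/\pi)\arctan h^{-1/2}$. For $0<h\le R+1-\rho$, it is at least a constant $c_2>0$. In this range, $u=O(R^{-1/2})$ in (S3), so (S3) is at most $(k-\rho^2/2)u\le CE_k$. The two-constants theorem yields
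$$|\tilde G|\le e^{CE_k}M_1^{c_2}M_2^{1-c_2}\quad\text{on }B_{R+1}\setminus B_\rho. \tag{S9}$$
Combine (S8), (S9), (R1), (R3) and $\sum_jG(Z_j)\le m$ to get $\|G\|_\rho\le e^{CE_k}M_2^{1-c_2}$. Thus $M_2\le e^{CE_k}$, and (S9) extends the bound to $B_{R+1}$. ∎

Write $G_\nu$ for the coefficient of the nonconstant monomial $g_\nu$ in $G$. If program $(k,\delta)$ has a positive feasible vector, then its minimizer is positive. The Karush–Kuhn–Tucker conditions then give $f\in\Pi_k$ with
$$n\hat w_i=e^{f(X_i)},\qquad P_mf-\sum_\nu\sigma_\nu|f_\nu|=\langle\hat w,f\rangle\ge0,\qquad f(X_i)\le L. \tag{S10}$$

**Lemma S4.** Fix nonrandom $k\le3L$ and $\delta\ge0$. Outside an event of probability $O(e^{-cR})$, either program $(k,\delta)$ is infeasible, or (S10) holds with $\|f\|_\rho\le e^{CE_k}$. The constants do not depend on $(k,\delta)$.

*Proof.* The idea is that a barely feasible program can be made infeasible by a change to the RWD that is statistically undetectable.

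Let $\mathcal C=\{G\in\Pi_k:G(X_i)\ge0\text{ for all }i\}$. For an RWD sample $\mathcal Z$, put
$$\Lambda_{\mathcal Z}(G)=\sum_{z\in\mathcal Z}G(z)+m\delta\sum_\nu s_\nu(\mathcal Z)|G_\nu|.$$
By linear programming duality, the program is infeasible exactly when $\Lambda_{\mathcal Z}(G)<0$ for some $G\in\mathcal C$. Call $\mathcal Z$ *critical* if some $G\in\mathcal C$ has $\sup_{B_\rho}|G|=1$ and $\Lambda_{\mathcal Z}(G)\le1/8$. Infeasible samples are critical. We claim that
$$\Pr(\text{critical})\le\Pr(\text{infeasible})+O(e^{-cR}). \tag{S11}$$

Let $N=\lceil L^{3p+2}\rceil$. Form $\mathcal Z'$ from $\mathcal Z$ by replacing $Z_1,\dots,Z_N$ with independent uniform points $U_1,\dots,U_N$ in $B_\rho$. The uniform law has density $\psi\le Cne^{-3R}$ with respect to $P$. For unordered samples, replacing one of $m'$ i.i.d. points has likelihood ratio $\sum_j\psi(Z_j)/m'$, whose variance is at most $\sup\psi/m'$. Making the replacements one at a time shows that the laws of the unordered samples $\mathcal Z$ and $\mathcal Z'$ are within total variation distance $Ne^{-R}$.

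The following hold with probability $1-O(e^{-cR})$.

1. The experimental sample and $\mathcal Z'$ are regular.
2. Every point of $B_\rho$ is within $1/(2L^2)$ of some $U_j$.
3. $|Z_j|\le R/2$ for all $j\le N$.
4. $s_\nu(\mathcal Z)\le(1+n^{-1/2})s_\nu(\mathcal Z')$ for all $\nu$.

The first follows from the total variation bound, the second from a covering argument, and the third from the Gaussian tail. For the fourth, deleting $Z_1,\dots,Z_N$ reduces the pooled centered sum of squares of $g_\nu$ by at most twice their contribution to it. By exchangeability, their relative contribution has mean at most $N/m$. Adding the $U_j$ cannot reduce a centered sum of squares. A first-moment bound and a union bound over the $O(L^p)$ monomials give item 4.

Suppose these four statements hold and $\mathcal Z'$ is critical, with polynomial $G$. Lemma S3(b), with $M=1$, gives $\|G\|_{R+1}\le n^{-1+o(1)}$. Therefore $\sum_{j\le N}|G(Z_j)|=o(1)$. By (R3), also $\sum_{z\in\mathcal Z'}|G(z)|\le n^{o(1)}$, so the tolerance term in $\Lambda_{\mathcal Z'}(G)$ is at most $n^{o(1)}$.

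Markov's inequality gives $|\nabla G|\le L^2$ on $B_\rho$. By (R2), $G\ge-2L^2e^{-R/p}$ there, so $G$ attains the value $+1$. Item 2 now gives $\sum_{j\le N}G(U_j)\ge1/2-o(1)$. Using item 4,
$$\Lambda_{\mathcal Z}(G)\le\tfrac18-\tfrac12+o(1)<0.$$
Thus the program for $\mathcal Z$ is infeasible. With the total variation bound, this proves (S11).

Outside an event of probability $O(e^{-cR})$, a feasible sample is therefore regular and not critical. Then $\Lambda_{\mathcal Z}(G)>0$ for every nonzero $G\in\mathcal C$. By separation, some admissible moment vector lies in the interior of the cone generated by the moment vectors of the $X_i$. So positive feasible weights exist, and (S10) holds.

The polynomial $G=L-f$ lies in $\mathcal C$ and has $\Lambda_{\mathcal Z}(G)\le mL$. Since $\mathcal Z$ is not critical, $\sup_{B_\rho}|G|\le8mL$. Apply Lemma S3(b) with $M=8mL$. ∎

### S5 The error forced by the logistic poles

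Write $\operatorname{osc}$ for the supremum minus the infimum.

**Lemma S5.** Let $cR\le r\le R$, $k\le3L$ and $M\ge1$, and let $D\to\infty$ with $D\le\sqrt R$. Put
$$T=\frac r2+\frac kr+\frac{\log M}D.$$
Uniformly over real univariate polynomials $f$ of degree at most $k$ with $|f(t)|\le Me^{t^2/2}$ on $[-r,r]$,
$$\operatorname{osc}_{[-D,D]}(f-\ell)\ge\exp\{-(\kappa+o(1))T\}.$$

*Proof.* We may assume that the oscillation is at most one. Put $F=f-f(0)+\ell(0)$. Then $|F|\le CD$ on $[-D,D]$, and $|F(t)|\le CMe^{t^2/2}$ on $[-r,r]$.

On a fixed compact set, $\Phi(z)=(r/2+k/r)|\operatorname{Im}z|+O(1)$. There, the half-plane harmonic measure of $\mathbb R\setminus[-D,D]$ is at most $|\operatorname{Im}z|/D$ for large $n$. Lemma S1(b) and the two-constants theorem give $|F(z)|\le CDe^{T|\operatorname{Im}z|}$. Cauchy's estimate on circles of radius $1/T$ then gives
$$|F'(z)|\le CT^2e^{T|\operatorname{Im}z|} \tag{S12}$$
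on each fixed compact set, with $C$ depending on that set.

By (S1), $\ell'$ has simple poles of residue $1$ at $t_0+i(2j+1)\kappa$, $j\in\mathbb Z$, where $t_0=-\alpha_0\kappa/\pi$. If $c_0>0$, it also has poles of residue $-1$ at the same heights above a different point $t_1$. It has no other poles.

Fix $0<\zeta<1$. Choose a large multiple $Y$ of $2\kappa$ with $\zeta Y\ge6\kappa$, and put $W=2Y/\zeta$. When $c_0>0$, take $Y$ large enough that $W>|t_1-t_0|+1$. Integrate $(F'-\ell')\Psi$ around the rectangle $|\operatorname{Re}z-t_0|\le W$, $0\le\operatorname{Im}z\le Y$, where
$$\Psi(z)=\exp\{i(1+\zeta)T(z-t_0)-T(z-t_0)^2/W\}.$$
We have
$$\log|\Psi(t_0+x+iy)|=T\{-(1+\zeta)y+(y^2-x^2)/W\}.$$
The function $\ell'$ is bounded on the top and the vertical sides. By (S12), these three sides contribute $O(T^2e^{-3\kappa T})$. At the pole $t_0+i\kappa$, we have $|\Psi|\ge e^{-(1+\zeta)\kappa T}$. At each of the finitely many other enclosed poles, $|\Psi|$ is smaller than at this pole by a factor exponential in $T$. The residue theorem gives
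$$\Big|\int_{t_0-W}^{t_0+W}(F'-\ell')\Psi\,dt\Big|\ge e^{-(1+\zeta)\kappa T}.$$
For large $n$, the interval of integration lies in $[-D,D]$. Integration by parts bounds the left side by $CT\operatorname{osc}_{[-D,D]}(f-\ell)$. Since $\zeta$ is arbitrary, the lemma follows. ∎

### S6 From weight error to regret

Let $D\to\infty$ with $D\le\sqrt R$, and let $\gamma=n^{-o(1)}\le1$. Both are nonrandom. Call a positive weight vector *$\gamma$-inaccurate* if there is $f\in\Pi_{\lfloor3L\rfloor}$ such that

* $|\log(n\hat w_i)-f(X_i)|\le1/n$ whenever $X_i\in[-D,D]\times[0,1]^{p-1}$;
* $\operatorname{osc}_{[-D,D]}\{f(\cdot,y)-\ell\}\ge\gamma$ for every $y\in[0,1]^{p-1}$.

**Lemma S6.** Consider at most $L^2$ weight vectors computed from the covariates alone. There are nonrandom $\tau_n\in\mathcal T_s$ such that, w.h.p., each $\gamma$-inaccurate vector among them gives $\operatorname{Reg}(\hat d)\ge\gamma e^{-D^2/2}L^{-C}$.

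*Proof.* We draw a random contrast with many nearly tied linear rules, and show that the weight error hides the best one.

*Step 1: cells.* Let $J=\lceil L^{48}\rceil$. For $1\le j\le J$, define the box
$$\mathcal B_j=[-D,D]\times\Big[\frac{j-3/4}J,\frac{j-1/4}J\Big]\times[0,1]^{p-2}.$$
Partition each box into rectangular cells whose sides are of order $1/(JL^5)$. In each cell $I$, place a smooth bump $\psi_I\ge0$ with $P\psi_I=1$. Its derivatives through order $s$ can be bounded by $e^{D^2/2}L^C$. Choose one reference cell $I_j$ in each box.

By Chebyshev's inequality, w.h.p. all cells satisfy
$$\frac2n\sum_iA_iw(X_i)\psi_I(X_i)=1+O(n^{-1/3}). \tag{S13}$$
For a $\gamma$-inaccurate vector, put $e_I=\sum_i\hat w_iA_i\psi_I(X_i)$. Under (S13), $e_I>0$, and we claim that
$$\max_{I\subset\mathcal B_j}|e_I-e_{I_j}|\ge\gamma e_{I_j}/10\quad\text{for each }j. \tag{S14}$$

Up to a factor $1+O(n^{-1/3})$, the number $2e_I$ is an average of values of $e^{f-\ell}$ in $I$. Suppose (S14) fails for some $j$. By the intermediate value theorem and (S2), every cell of $\mathcal B_j$ then contains a point where $|f-\ell^\circ-\log(2e_{I_j})|\le\gamma/8$. This polynomial has degree at most $L^2$, so on $\mathcal B_j$ its gradient is at most $CJL^4$ times its supremum norm. The cell size then forces that norm to be at most $\gamma/4$. This contradicts the assumed oscillation and proves (S14).

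*Step 2: tied rules.* Let $\mathcal D_j$, for $0\le j\le J$, consist of the linear rules that equal $0$ on $\mathcal B_1,\dots,\mathcal B_j$ and $1$ on the remaining boxes. Take a fixed smooth compactly supported function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. Put
$$h(t)=\chi(t)\{2+\cos(2\pi Jt)\},\qquad\tau_0(x)=-h'(x_2)/\phi_1(x_2),$$
where $\phi_1$ is the univariate standard normal density.

Let $y$ collect the coordinates other than $x_2$. For $d=\mathbf 1(x_2>b_0+b^\top y)$,
$$P(\tau_0d)=Ph(b_0+b^\top y)\le2+\cos(2\pi Jb_0)e^{-2\pi^2J^2|b|^2}\le3.$$
The rule $\mathbf 1(x_2>j/J)\in\mathcal D_j$ attains the value $3$. A rule with a nonpositive coefficient on $x_2$ has $P(\tau_0d)\le0$.

A rule with a positive coefficient on $x_2$ lies in some $\mathcal D_j$ unless its boundary meets a box. In that case, either $2DJ|b|\ge1/8$, or $Jb_0$ is at distance at least $1/8$ from the integers. Hence
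$$P(\tau_0d)\le3-c/D^2\quad\text{for }d\notin\textstyle\bigcup_j\mathcal D_j. \tag{S15}$$

*Step 3: the random contrast.* Let the $U_I$ and $\theta_1,\dots,\theta_{J-1}$ be independent standard normal variables. Put $\theta_0=\theta_J=0$ and $\eta=\gamma/(20J)$. Define
$$\tau=\lambda\Big\{L^{C_1}\tau_0+\sum_{j=1}^J\sum_{I\subset\mathcal B_j}U_I(\psi_I-\psi_{I_j})+\eta\sum_{j=1}^{J-1}\theta_j(\psi_{I_{j+1}}-\psi_{I_j})\Big\},$$
where $\lambda=e^{-D^2/2}L^{-C_2}$. W.h.p., all the normal coefficients are at most $L$ in absolute value. Choose $C_1$ and then $C_2$ large. On this event, $\tau\in\mathcal T_s$, and (S15) gives regret at least $\lambda$ for every rule outside $\bigcup_j\mathcal D_j$.

For $d\in\mathcal D_j$, the $U$-terms contribute zero to $P(\tau d)$, and the $\theta$-terms contribute $\lambda\eta\theta_j$. So
$$\operatorname{Reg}(d)\ge\lambda\eta\big(\max_l\theta_l-\theta_j\big)\quad\text{for }d\in\mathcal D_j. \tag{S16}$$

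*Step 4: the class selected by the learner.* Condition on the covariates, treatments and errors, assume (S13), and fix a $\gamma$-inaccurate vector. Put
$$S_j=\sum_{I\subset\mathcal B_j}U_I(e_I-e_{I_j})+\eta e_{I_j}(\theta_{j-1}-\theta_j).$$
Let $\hat\beta\in\mathbb R^{p+1}$ be the coefficients of $\hat Q(\cdot,1)$. The pair $(S,\hat\beta)$ is affine in $(U,\theta)$, and $\hat Q(\cdot,0)$ does not depend on $\tau$. The maximum of the empirical objective over $\mathcal D_j$ has the form
$$M_j(\hat\beta)+(\lambda/\bar A)\sum_{l>j}S_l.$$

By (S14), $S$ has nonsingular covariance. A tie among $p+3$ of these maxima would force $p+2$ linearly independent forms in $S$ to equal given functions of the $(p+1)$-vector $\hat\beta$. This has probability zero. So there are almost surely at most $p+2$ maximizing indices, which can be listed as functions of $(S,\hat\beta)$. Let $\hat\jmath$ be any one of these functions.

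Put $\bar\theta=E(\theta\mid S,\hat\beta)$. Divide each $S_j$ by the standard deviation of its $U$-part. The resulting vector has covariance at least the identity. By (S14), its squared covariances with the coordinates of $\theta$ sum to at most $2J(10\eta/\gamma)^2\le1$. Thus $E|E(\theta\mid S)|^2\le1$. By Bessel's inequality, each of the at most $p+1$ further directions supplied by $\hat\beta$ adds at most one. Therefore $E|\bar\theta|^2\le p+2$.

The vector $\bar\theta$ is centered Gaussian with covariance at most the identity, so $Ee^{|\bar\theta|^2/4}\le C$. Given $(S,\hat\beta)$, the difference $\theta_{\hat\jmath}-\bar\theta_{\hat\jmath}$ is centered normal with variance at most one. Hence
$$\Pr\big(\theta_{\hat\jmath}>\sqrt{\log J}\big)\le CJ^{-1/16}\le CL^{-3}.$$

Take a union bound over the maximizing indices and the at most $L^2$ weight vectors. Also, $\max_l\theta_l\ge\sqrt{\log J}+1$ w.h.p. If $\hat d\in\mathcal D_j$, then $j$ is a maximizing index. By Step 3, w.h.p. over the contrast and the data, $\tau\in\mathcal T_s$ and every $\gamma$-inaccurate vector gives regret at least $\lambda\eta$. Averaging over the contrast yields a nonrandom $\tau_n$ with the stated property. ∎

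### S7 Proofs of the lower bounds

**Proof of Theorem 1(b).** By Proposition 1(b), it suffices to consider $k\le L+5R^{3/2}$, for which $E_k=O(R)$. By Lemma S4 and a union bound, w.h.p. every feasible degree has a log-weight polynomial with $\|f\|_\rho\le e^{CR}$.

Apply Lemma S5 to $f(\cdot,y)$ for $y\in[0,1]^{p-1}$, with $r=\rho-1$, $M=e^{CR}$ and $D=R^{1/4}$. Then
$$T\le\frac R2+\frac{L+5R^{3/2}}{\rho-1}+CR^{3/4}=(1+o(1))R.$$
All these weight vectors are therefore $\gamma$-inaccurate with $\gamma=\exp\{-(1+\varepsilon/2)\kappa R\}$. Since $D^2+\log L=o(R)$, Lemma S6 gives the result. ∎

**Proof of Theorem 2.** We show that, w.h.p., each pair in question has positive weights and a polynomial $f^\circ\in\Pi_{\lfloor3L\rfloor}$ such that
$$\|f^\circ\|_{c_3R}\le e^{CR^{3/2}},\qquad|\log(n\hat w_i)-f^\circ(X_i)|\le1/n\ \text{ for }X_i\in B_{c_3R}, \tag{S17}$$
where $c_3>0$ is a small constant. For $k\le3L$, this follows from Lemma S4 and a union bound.

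Let $k>3L$. Proposition 1(c) gives $\delta\ge n^{-1/2}e^{-CR^{3/2}}$. By Lemma S2, $v$ is feasible at tolerance $\delta_1=e^{CR}/\sqrt n$. Let $u$ be feasible at tolerance $\delta/2$, and put
$$\vartheta=\min\{1/2,\ \delta/(4\delta_1)\}\ge e^{-CR^{3/2}}.$$
The vector $u'=(1-\vartheta)u+\vartheta v$ is positive and feasible at tolerance $3\delta/4$. So (S10) holds, and $\langle u',f\rangle\ge\frac14\sum_\nu\sigma_\nu|f_\nu|$. Since $L-f(X_i)\ge0$ for all $i$,
$$\vartheta\langle v,L-f\rangle+\tfrac14\sum_\nu\sigma_\nu|f_\nu|\le L, \tag{S18}$$
and both terms on the left are nonnegative.

By (R2), some experimental point has all its original coordinates above $c_4R$ in absolute value, for a constant $c_4>0$. Another has all of them at most $1$ in absolute value. Hence $s_\nu\ge(c_4R)^{|\nu|}/n$, where $|\nu|$ is the degree of $g_\nu$. By (S18), $|f_\nu|\le n^2(c_4R)^{-|\nu|}$.

Choose $c_3$ so that the original coordinates are at most $e^{-2}c_4R$ in absolute value on $B_{c_3R}$. Let $f^\circ$ retain the terms of $f$ of degree at most $3L$. On that ball,
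$$|f-f^\circ|\le n^2\sum_{j>3L}(j+1)^pe^{-2j}\le1/n.$$
Thus $L+1-f^\circ$ is nonnegative at the experimental points in the ball. Since $\min_iv_i\ge c/n$ w.h.p., (S18) bounds its sum over those points by $ne^{CR^{3/2}}$. Lemma S3(a) now gives (S17).

Apply Lemma S5 to $f^\circ(\cdot,y)$ with $r=c_3R/2$, $M=e^{CR^{3/2}}$ and $D=\sqrt R$. Then $T=O(R)$, so all the weight vectors in question are $e^{-CR}$-inaccurate. Lemma S6 completes the proof. ∎
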